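# A SHORT CONVERGENCE PROOF FOR THE GENERAL DESCENT METHOD USING A W-DISTANCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of the convergence theorem of Soubeyran and Souza [J. Nonlinear Var. Anal. 4 (2020), 285-300]. It concerns sequences satisfying sufficient descent and relative error conditions with respect to a w-distance. If a subsequence converges to a point $\hat x$, its objective values converge to the value at $\hat x$, and the objective has the Kurdyka-Łojasiewicz property at $\hat x$, then the whole sequence converges to $\hat x$, which is critical. The proof carries one inequality from each iterate to the next. It uses no series, no Cauchy criterion and no compactness, and it does not need the boundedness assumption of the original statement.

**Keywords.** Descent methods; Kurdyka-Łojasiewicz inequality; w-distance; Lyapunov function; Worthwhile moves.

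## 1. INTRODUCTION

In this paper, we show that the convergence of descent methods regularized by a w-distance follows from a single invariant inequality. A w-distance, in the sense of Kada, Suzuki and Takahashi [6], need not be symmetric and need not vanish on the diagonal. This makes it a suitable model for costs of moving in behavioral sciences; see [9].

In 2013, Attouch, Bolte and Svaiter [2] proved the convergence of an abstract descent method, regularized by the Euclidean norm, under the Kurdyka-Łojasiewicz (KL) property at one cluster point. They run a simultaneous induction on the position of the iterates and on the partial sums of the step lengths, deduce finite length, and apply the Cauchy criterion. The idea of trapping a trajectory near a cluster point goes back to Łojasiewicz, and was used for descent methods by Absil, Mahony and Andrews [1].

In 2020, Soubeyran and Souza [9, Theorem 3.2] extended the convergence theorem to w-distances. Their proof combines the KL inequality with a summability lemma from [3] and a Cauchy argument. It asserts that all late iterates lie in the neighborhood where the KL inequality holds. At that stage this is known only for a subsequence, so a complete proof must also supply this step.

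More recently, Lewis and Tian [7, Theorems 5.4 and 6.5] condensed the argument of [2] in metric spaces. Theirs is the most concise treatment we know, and the closest to ours. They bound each step length by the decrease of an auxiliary sequence of numbers. To reach a critical point, they make the KL inequality uniform over the compact set of cluster points, as in Bolte, Sabach and Teboulle [4]. This requires the KL property and a continuity condition at every cluster point, whereas [9] assumes them at only one.

All these proofs have two stages: the iterates are first placed in a region where the KL inequality holds, and convergence is then obtained by summing the steps. Our proof has no second stage. For a suitable function $V$ and a suitable iterate $z$, the inequality
$$p(z,x^k)+V(x^k)<\delta$$
passes from $k$ to $k+1$ and confines $x^k$ to an arbitrarily small ball around the cluster point, which is already convergence. The one-step estimate behind this is a variant of the one in [2, 7]. The simplification lies in the rest of the argument; see Remark 3.2.

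The paper has three further sections. Section 2 collects the definitions. Section 3 contains the proof and compares it with the earlier ones. Section 4 reads the result in terms of habit formation.

## 2. PRELIMINARIES

We denote by $\|\cdot\|$ the Euclidean norm and by $B(x,r)$ the open ball with center $x$ and radius $r$.

**Definition 2.1** ([6]). A mapping $p:\mathbb R^n\times\mathbb R^n\to\mathbb R_+$ is a *w-distance* if:

- (W1) $p(x,y)\le p(x,z)+p(z,y)$ for all $x,y,z$;
- (W2) $p(x,\cdot)$ is lower semicontinuous for every $x$;
- (W3) every $\varepsilon>0$ admits a $\delta>0$ such that $\|x-y\|<\varepsilon$ whenever $p(z,x)<\delta$ and $p(z,y)<\delta$ for some $z$.

**Example 2.1.** On $\mathbb R$, the mapping $p(x,y)=y^2$ is a w-distance. Conditions (W1) and (W2) are immediate, and (W3) holds with $\delta=\varepsilon^2/4$.

From now on, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous.

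**Definition 2.2** (see [8]). Let $x\in\operatorname{dom}f$. The *Fréchet subdifferential* $\hat\partial f(x)$ consists of the vectors $v$ such that $f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)$ as $y\to x$. The *limiting subdifferential* $\partial f(x)$ consists of the limits of sequences $v^k\in\hat\partial f(y^k)$ with $y^k\to x$ and $f(y^k)\to f(x)$. Both sets are empty outside $\operatorname{dom}f$. A point $x$ is *critical* if $0\in\partial f(x)$.

**Remark 2.1.** If $x^k\to x\in\operatorname{dom}f$, $f(x^k)\to f(x)$, $w^k\in\partial f(x^k)$ and $w^k\to0$, then $x$ is critical. Indeed, choose $y^k$ and $v^k\in\hat\partial f(y^k)$ with $(y^k,f(y^k),v^k)$ within $1/k$ of $(x^k,f(x^k),w^k)$, and apply the definition of $\partial f(x)$.

**Definition 2.3** (see [2]). The function $f$ has the *KL property* at $\hat x\in\operatorname{dom}f$ if there are $\eta\in(0,+\infty]$, a neighborhood $U$ of $\hat x$ and a continuous concave function $\varphi:[0,\eta)\to\mathbb R_+$ such that $\varphi(0)=0$, $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$, and
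$$\varphi'(f(x)-f(\hat x))\operatorname{dist}(0,\partial f(x))\ge1\quad\text{for all }x\in U\text{ with }0<f(x)-f(\hat x)<\eta.\tag{2.1}$$

## 3. CONVERGENCE OF THE GENERAL DESCENT METHOD USING A W-DISTANCE

In this section, we recall the method of [9] and prove its convergence.

**(General descent method)** Fix $a,b>0$ and a w-distance $p$. Let $\{x^k\}\subset\operatorname{dom}f$ satisfy:

- (C1) (Sufficient descent) $f(x^{k+1})+a\,p^2(x^k,x^{k+1})\le f(x^k)$ for every $k$;
- (C2) (Relative error) for every $k$, some $w^{k+1}\in\partial f(x^{k+1})$ satisfies $\|w^{k+1}\|\le b\,p(x^k,x^{k+1})$;
- (C3) (Continuity) $x^{k_j}\to\hat x$ and $f(x^{k_j})\to f(\hat x)$ for some subsequence $\{x^{k_j}\}$ and some point $\hat x$.

The next statement is [9, Theorem 3.2], without the assumptions made there that $\{x^k\}$ is bounded, that $f$ is bounded from below and that a critical point exists.

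**Theorem 3.1.** *Let $\{x^k\}$ satisfy (C1)–(C3), and let $f$ have the KL property at the point $\hat x$ of (C3). Then $x^k\to\hat x$ and $0\in\partial f(\hat x)$.*

*Proof.* Take $\eta,U,\varphi$ from Definition 2.3, and subtract a constant from $f$ so that $f(\hat x)=0$. By (C1) and (C3), $f(x^k)$ is non-increasing with limit $0$. Hence $p(x^k,x^{k+1})\to0$ by (C1), and $w^k\to0$ by (C2). After dropping finitely many terms, we have $0\le f(x^k)<\eta$ and $\partial f(x^k)\neq\emptyset$ for all $k$. Set
$$V(x)=\frac1b\operatorname{dist}(0,\partial f(x))+\frac ba\,\varphi(f(x)),$$
so that $0\le V(x^k)\to0$.

We claim that, if $x=x^k$ lies in $U$ and $y=x^{k+1}$, then
$$p(x,y)+V(y)\le V(x).\tag{3.1}$$
Put $t=p(x,y)$. Since $\frac1b\operatorname{dist}(0,\partial f(y))\le t$ by (C2), it suffices to show that
$$2t\le\frac1b\operatorname{dist}(0,\partial f(x))+\frac ba\big[\varphi(f(x))-\varphi(f(y))\big].$$
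This is clear if $t=0$, because $\varphi$ is increasing. If $t>0$, then $f(x)>0$ by (C1), and $2t\le1/\lambda+\lambda t^2$ with $\lambda=b\varphi'(f(x))>0$. By (2.1), $1/\lambda$ is at most the first term on the right. By (C1), $\lambda t^2\le\frac ba\varphi'(f(x))[f(x)-f(y)]$, which is at most the second term by concavity. This proves (3.1).

Now take any $\varepsilon>0$ with $B(\hat x,2\varepsilon)\subset U$, and let $\delta$ be given by (W3). Since $p(x^{k-1},x^k)+V(x^k)\to0$, (C3) provides $N\ge1$ such that $\|x^N-\hat x\|<\varepsilon$ and, with $z=x^{N-1}$,
$$p(z,x^k)+V(x^k)<\delta\tag{3.2}$$
holds for $k=N$. Suppose that (3.2) holds for some $k\ge N$. Then $p(z,x^N)<\delta$ and $p(z,x^k)<\delta$, so $\|x^k-x^N\|<\varepsilon$ by (W3). Thus $x^k\in B(\hat x,2\varepsilon)\subset U$, and (W1) and (3.1) give
$$p(z,x^{k+1})+V(x^{k+1})\le p(z,x^k)+p(x^k,x^{k+1})+V(x^{k+1})\le p(z,x^k)+V(x^k)<\delta.$$
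By induction, (3.2) holds for all $k\ge N$, and so does $\|x^k-\hat x\|<2\varepsilon$. As $\varepsilon$ is arbitrarily small, $x^k\to\hat x$. By Remark 2.1, $\hat x$ is critical. $\square$

**Remark 3.1.** The ingredients have the following origins. For a metric $d$, Lewis and Tian [7, proof of Theorem 5.4], following [2], obtain (3.1) with the number $d(x^{k-1},x^k)+\frac ba\varphi(f(x^k))$ in place of $V(x^k)$. We replace the previous step length by the least subgradient norm divided by $b$. Then $V$ depends on the current point alone, and we never divide by a step length.

Inequalities of the form (3.1) are those of Caristi's fixed point theorem [5]. They were studied for w-distances in [6], which is also the source of the device of comparing two points through a common base point. Our base point is $x^{N-1}$ because $p(x^{N-1},x^N)$ is known to be small, while $p(x^N,x^N)$ and $p(\hat x,x^N)$ are not.

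**Remark 3.2.** The following parts of the earlier proofs are absent from ours.

- (i) *Summation and the Cauchy criterion*, used in [2, 7, 9]. We bound no sum of steps. In particular, we need neither the square summability of the steps nor the lemma from [3], both used in [9].
- (ii) *A separate localization stage.* This is the induction with partial sums in [2], and the study of the cluster set followed by a finite covering in [4, 7]. Here (3.2) gives localization and convergence together.
- (iii) *A separate treatment of finite termination*, as in [7]. Sequences that reach the value $f(\hat x)$ are covered by the same induction, since (3.1) is trivial when $t=0$.

The proof in [9] also passes through the finiteness of $\sum_kp(x^k,x^{k+1})$. We did not need this fact, but it follows at once. This is the only place where we use (W2).

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, for all large $k$,*
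$$p(x^k,\hat x)\le\sum_{j=k}^{+\infty}p(x^j,x^{j+1})\le\frac1b\operatorname{dist}(0,\partial f(x^k))+\frac ba\,\varphi\big(f(x^k)-f(\hat x)\big).$$

*Proof.* By Theorem 3.1, $x^j\in U$ for all large $j$. Adding the inequalities (3.1) for $j\ge k$ and using $V\ge0$ gives the second bound. By (W1), $p(x^k,x^m)$ is at most the series for every $m>k$. Letting $m\to+\infty$ and using (W2) gives the first bound. $\square$

The Euclidean length, by contrast, may be infinite.

**Example 3.1.** On $\mathbb R$, take $p(x,y)=y^2$, $f(x)=|x|^3$ and $x^k=(-1)^k/(k+1)$. Then
$$f(x^k)-f(x^{k+1})=\frac1{(k+1)^3}-\frac1{(k+2)^3}\ge\frac3{(k+2)^4}=3p^2(x^k,x^{k+1})$$
and $|f'(x^{k+1})|=3p(x^k,x^{k+1})$. Hence (C1)–(C3) hold with $a=b=3$ and $\hat x=0$, and (2.1) holds with $\varphi(s)=s^{1/3}$. So Theorem 3.1 applies, although $\sum_k|x^{k+1}-x^k|=+\infty$. The Euclidean theorem of [2], whose conclusion includes finite length, does not cover this sequence.

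## 4. HABITS AS LIMITS OF WORTHWHILE MOVES

In this last section, we interpret $V$ in the variational rationality model of [9, Section 4]. There, a point $x$ is a bundle of activities, $f(x)$ is the dissatisfaction of an individual who performs it, and the w-distance $p(x,y)$ is the inconvenience of moving from $x$ to $y$. In the linear quadratic case, a move is worthwhile when $f(x)-f(y)\ge a\,p^2(x,y)$, where $a$ weights the resistance to move. A succession of worthwhile moves is therefore a sequence satisfying (C1).

Assume also (C2), (C3) and the KL property at $\hat x$. By Theorem 3.1, the bundles of activities converge to $\hat x$, the habit that emerges. By Corollary 3.1, at every sufficiently late period, the total inconvenience of all future moves is bounded in terms of two features of the present bundle: the marginal dissatisfaction $\operatorname{dist}(0,\partial f(x^k))$ and the dissatisfaction still to be removed, $f(x^k)-f(\hat x)$.
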